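\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kg}{\mathsf{K}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\title{On Graph Families Whose Intersections\\ Contain Many Copies of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
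\maketitle

{\footnotesize\noindent{\bf Abstract.}
A family of graphs on $n$ vertices is $(H,k)$-intersecting if there are at least $k$
injective homomorphisms from $H$ into the intersection of any two of its members.
For every graph $H$ without isolated vertices, and all feasible $n$ and $k$, the
logarithm of the largest density of such a family is determined up to a factor that
depends only on $H$. The answer is a fractional edge covering program in which the
weights are capped at $\frac12$. The logarithm is determined asymptotically, as
$k\to\infty$ and uniformly in $n$, for the triangle and for every connected
nonbipartite $H$ that has a fractional perfect matching with all weights in
$(0,\frac12)$. This covers all larger cliques and almost all graphs. In particular,
if $t\to\infty$ and $t=o(n^3)$, the largest family in which any two graphs share $t$
triangles has density $\exp\bigl(-(\frac14+o(1))(6t)^{2/3}\bigr)$, exponentially more
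than is obtained by fixing a common subgraph. The proofs combine Shearer's lemma with
an entropy-based coupling of two members of the family.

\smallskip\noindent{\bf 2020 Mathematics Subject Classification (MSC).}
05D05, 05C35, 05C60, 60E15, 94A15.\par}

\section{Introduction}

A family of graphs on a common vertex set is $H$-intersecting if any two of its
members share a copy of $H$. Its density is the fraction of all graphs on that vertex
set that belong to it. Simonovits and S\'os conjectured that a triangle-intersecting
family has density at most $\frac18$. Chung, Graham, Frankl, and Shearer \cite{CGFS}
obtained the bound $\frac14$ by an entropy argument, and Ellis, Filmus, and Friedgut
\cite{EFF} proved the conjecture. Fixing a copy of $H$ is also optimal for $\Kg_4$
\cite{BZ} and for all large cliques \cite{FH}, though not for every $H$ \cite{BL}.
For general $H$, Sason \cite{Sason} proved the bound $2^{-(\chi(H)-1)}$.
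Gillott \cite{Gillott} obtained the first nontrivial bounds for bipartite graphs, and
Han and Wang \cite{HW} built on his work to treat the three-edge path.

For unstructured sets, the basic quantitative result is Katona's theorem
\cite{Katona}, which gives the largest family in which any two sets share $t$
elements. Its analogue for graphs asks for the largest family in which any two
members share many copies of $H$. This question joins the two subjects of
\cite{Sason}, intersecting families and homomorphism counts. Indeed, if one only
considers families defined by a fixed common subgraph, it becomes the problem of
maximizing the number of copies of $H$ in a graph with a given number of edges, whose
order of magnitude was found by Alon \cite{Alon} and by Friedgut and Kahn \cite{FK}.
The exact theorems above concern a single copy, and the inequality in \cite{Gillott}
yields bounds that decay polynomially. We know of no earlier result giving the rate
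of decay, for unrestricted $n$, for any $H$ that contains a cycle.

Write $\exp(-\Lambda_H(n,k))$ for the largest density of a family on $n$ vertices in
which every pairwise intersection admits $k$ injective homomorphisms from $H$. The
first part of this paper determines $\Lambda_H(n,k)$, up to a factor depending only
on $H$, for every $H$ without isolated vertices and all feasible $n$ and $k$
(Theorem~\ref{thm:order}). If $H$ has minimum degree at least~2 and $n$ is large
enough, the answer is
\[
\Lambda_H(n,k)=\Theta_H\bigl(k^{1/\rho(H)}\bigr),
\]
where $\rho(H)$ is the least weight of a fractional edge cover of $H$ that gives no
edge a weight above $\frac12$. Without the cap one gets the exponent of \cite{Alon,FK},
and the two can differ.

The second part finds the leading constant as $k\to\infty$, for the triangle and for
connected nonbipartite graphs having a fractional perfect matching with all weights
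in $(0,\frac12)$ (Theorem~\ref{thm:sharp}). For these graphs, it is asymptotically
optimal to take all graphs that resemble a suitably biased random graph. For families
in which any two graphs share $t\le\binom n3$ triangles, the result reads
\[
\Lambda_{\Kg_3}(n,6t)=(1+o(1))\,\frac{n^2}{2}\,I\Bigl(\frac{(6t)^{1/3}}{n}\Bigr)
\qquad(t\to\infty),
\]
where
\begin{equation}\label{eq:I}
I(s)=\tfrac12(1+s)\ln(1+s)+\tfrac12(1-s)\ln(1-s).
\end{equation}

The main difficulty is that $n$ may be arbitrarily large compared with $k$, so no
error term may depend on $n$. We construct two random members of the family one edge
at a time, in the spirit of Marton's coupling \cite{Marton} and of online tampering
\cite{EMM}. The closest earlier construction is Gillott's \cite{Gillott}, from which
we take the idea of comparing an intersection with a product measure whose marginals
have a small sum of squares. The coupling used here satisfies a sharp entropy
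inequality, and it remains effective at exponentially small densities. We also use
ideas from the study of upper tails in random graphs: the moment method of
\cite{JOR}, the reduction to a small dense part as in \cite{HMS}, and the convex
minorant of \cite{LZ}. The variational formula is an analogue of those in
\cite{CV,CD}.

Section~\ref{sec:prelim} collects preliminary material. Section~\ref{sec:coupling}
presents the coupling and a resulting inequality for polynomials with nonnegative
coefficients. Sections~\ref{sec:order} and~\ref{sec:sharp} determine the order of
magnitude and the asymptotics of $\Lambda_H(n,k)$, respectively.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\Ent$ denotes Shannon entropy, and $x^+=\max\{x,0\}$.
The function $I$ in \eqref{eq:I} is the relative entropy of a
Bernoulli$(\frac{1+s}2)$ variable with respect to a fair bit. It is convex and
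increasing on $[0,1]$, with $I(s)\ge s^2/2$ and $I(1)=\ln2$.

\subsection{Shearer's inequalities}

For nonnegative weights $w=(w_e)$ on the edges of a graph $J$, put
\[
|w|=\sum_e w_e,\qquad w(u)=\sum_{e\ni u}w_e,\qquad
\df(w)=\sum_{u\in V(J)}(1-w(u))^+ .
\]
We call $w$ a fractional edge cover if $\df(w)=0$, and a fractional perfect matching
if $w(u)=1$ for all $u$. Let $Z=(Z_u)_{u\in V(J)}$ be a discrete random vector, and
order $V(J)$ arbitrarily. The chain rule gives
$\Ent(Z_e)\ge\sum_{u\in e}\Ent(Z_u\mid Z_{<u})$, and hence the following form of
Shearer's lemma:
\begin{equation}\label{eq:shearer}
\sum_u w(u)\Ent(Z_u\mid Z_{<u})\le\sum_e w_e\Ent(Z_e).
\end{equation}
For a nonnegative matrix $g$, let $\|g\|_{(r)}=(\sum_{i,j}g_{ij}^r)^{1/r}$, with
$\|g\|_{(1/0)}=\max_{i,j}g_{ij}$.

\begin{proposition}[Weighted Shearer Inequality, \cite{Finner,Friedgut}]\label{prop:finner}
Let $w\in[0,1]^{E(J)}$, and let $g^e$, $e\in E(J)$, be nonnegative symmetric
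$n\times n$ matrices. Then
\[
\sum_{\varphi:V(J)\to[n]}\ \prod_{e\in E(J)}g^e_{\varphi(e)}
\le n^{\df(w)}\prod_{e\in E(J)}\|g^e\|_{(1/w_e)} .
\]
\end{proposition}

\begin{proof}
Assume that the left-hand side is positive, and choose $Z=\varphi$ with probability
proportional to its term. The logarithm of the sum equals
$\Ent(Z)+\sum_e\Ex\ln g^e_{Z_e}$. By \eqref{eq:shearer},
$\Ent(Z)\le\sum_e w_e\Ent(Z_e)+\df(w)\ln n$. By Jensen's inequality,
$w_e\Ent(Z_e)+\Ex\ln g^e_{Z_e}\le\ln\|g^e\|_{(1/w_e)}$.
\end{proof}

\subsection{Intersecting families of graphs}

Throughout, $H$ is a fixed graph with $v$ vertices, $h\ge1$ edges, and no isolated
vertices. Let $E=E(\Kg_n)$. A weighted graph is a vector $p\in[0,1]^E$, also viewed as
a symmetric matrix with zero diagonal. Graphs are identified with their indicator
vectors. We write $\|p\|^2=\sum_{e\in E}p_e^2$, use $\vee$ and $\wedge$ for the entrywise
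maximum and minimum, and let $p[U]$ be the restriction of $p$ to a vertex set $U$. Put
\[
\inj(H,p)=\sum_{\varphi:V(H)\hookrightarrow[n]}\ \prod_{e\in E(H)}p_{\varphi(e)} .
\]
For a graph $G$, this counts the injective homomorphisms (embeddings) of $H$ into $G$.
Its largest value is $(n)_v=n(n-1)\cdots(n-v+1)$.

\begin{definition}
Let $1\le k\le(n)_v$. A family $\F\subseteq\{0,1\}^E$ is \emph{$(H,k)$-intersecting} if
$\inj(H,G\cap G')\ge k$ for all $G,G'\in\F$. The largest density $|\F|/2^{|E|}$ of such
a family is denoted by $\exp(-\Lambda_H(n,k))$.
\end{definition}

The case $k=1$ is that of $H$-intersecting families. A largest family is increasing,
that is, closed under adding edges. It cannot contain a graph together with its
complement, so $\Lambda_H(n,k)\ge\ln2$.

\subsection{Counting graph homomorphisms}

For $K\ge1$, define
\begin{equation}\label{eq:Phi}
\Phi_H(n,K)=\min_{w\in[0,1/2]^{E(H)}}K^{|w|}\,n^{\df(w)} .
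\end{equation}

\begin{lemma}\label{lem:count}
Let $p\in[0,1]^E$ satisfy $\|p\|^2\le L$, where $L\ge\frac12$.
\begin{enumerate}
\item $\inj(H,p)\le\Phi_H(n,2L)$. In particular, $\inj(H,p)\le(2L)^{v/2}$ if $H$ has a
fractional perfect matching with weights at most $\frac12$.
\item If $H$ has a fractional perfect matching with weights at most $(1-\beta)/2$, and
$0<\delta\le1$, then the terms of $\inj(H,p)$ that contain a factor at most $\delta$
sum to at most $h\delta^\beta(2L)^{v/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w_e\le\frac12$ we have $\|p\|_{(1/w_e)}\le(2L)^{w_e}$. If only the entries that
are at most $\delta$ are retained, the bound improves to $\delta^{1-2w_e}(2L)^{w_e}$.
Apply Proposition~\ref{prop:finner}. For Item~2, do so once for each edge of $H$.
\end{proof}

Next is a one-sided form of the usual counting lemma (see \cite{Lovasz}).

\begin{lemma}\label{lem:cut}
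If $p,p'\in[0,1]^E$ satisfy $\sum_{(i,j)\in A\times B}(p_{ij}-p'_{ij})\le\sigma$ for all
$A,B\subseteq U$, then $\inj(H,p[U])\le\inj(H,p'[U])+h\sigma|U|^{v-2}$.
\end{lemma}

\begin{proof}
Replace $p$ by $p'$ on one edge of $H$ at a time. Once the images of the other $v-2$
vertices are fixed, the change has the form
$\sum_{i,j\in U}\alpha_i\alpha'_j(p_{ij}-p'_{ij})$ with $\alpha_i,\alpha'_j\in[0,1]$.
This bilinear expression is maximized at indicator vectors, so it is at most $\sigma$.
\end{proof}

A polynomial is called \emph{positive} if it is multilinear with nonnegative
coefficients. The following is the moment argument of \cite{JOR}.

\begin{lemma}\label{lem:moment}
Let $\xi$ have independent Bernoulli coordinates with mean vector $p$, let $g$ be a
positive polynomial of degree at most $d$, and let $j\ge1$ be an integer. If
$g(p\vee1_S)\le M$ whenever $|S|\le d(j-1)$, then $\Pp(g(\xi)>8M)\le\exp(-2j)$.
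\end{lemma}

\begin{proof}
Let $i\le j$, and expand $g(\xi)^{i-1}$ into monomials. Given that a monomial with
support $S$ equals~1, the mean of $g(\xi)$ is $g(p\vee1_S)\le M$. Hence
$\Ex g(\xi)^i\le M\,\Ex g(\xi)^{i-1}$, so $\Ex g(\xi)^j\le M^j$. Markov's inequality
completes the proof.
\end{proof}

\section{A coupling of two members of a family}\label{sec:coupling}

In this section, $E$ is an arbitrary finite set. Let $\F\subseteq\{0,1\}^E$ be
increasing, with density $\exp(-K)$, and let $Y$ be uniform on $\F$. We expose $Y$ and
construct a second vector $X$, one coordinate at a time. The next coordinate may be
selected by any deterministic rule that depends only on the values of $X$ assigned so
far. The \emph{past} consists of the values of $X$ and $Y$ at earlier coordinates.

Suppose that the next coordinate is $e$. For $i\in\{0,1\}$, let $\nu_i$ be the density
of $\F$ in the subcube specified by the earlier values of $X$ and the value $i$ at $e$.
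Thus $\nu_1\ge\nu_0$. Put $a_e=(\nu_1-\nu_0)/(\nu_1+\nu_0)$, and proceed as follows:
\begin{itemize}
\item If $Y_e=0$, set $X_e=1$.
\item If $Y_e=1$, use fresh randomness to set $X_e=0$ with probability
$\nu_0/\nu_1=(1-a_e)/(1+a_e)$, and $X_e=1$ otherwise.
\end{itemize}
The density of $\F$ in the current subcube stays positive, so the procedure is well
defined and $X\in\F$. The order of exposure and all the $a_e$ are functions of $X$. Let
\[
D=X\wedge Y,\qquad q_e=\Pp(D_e=1\mid\text{past}),\qquad p_e=\frac{2a_eX_e}{1+3a_e}.
\]
Let $\Pp_0$ be the law of the same procedure when $Y$ is instead uniform on the whole
cube. Unmarked probabilities and expectations, including the one defining $q_e$,
refer to $\Pp$.

\begin{proposition}\label{prop:coupling}
The following hold.
\begin{enumerate}
\item $a_e/2\le q_e\le2a_e$, \ $p_e\le2\min\{a_e,q_e\}$, \ and
$\Ex[p_e\mid\text{past}]\le q_e$.
\item $\Ex\sum_e I(q_e)\le K$.
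\item $\Pp\le\exp(K)\,\Pp_0$, and the relative entropy of $\Pp$ with respect to $\Pp_0$
is $K$.
\item Under $\Pp_0$ and given $X$, the variables $D_e$ are independent with means $p_e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given the past, $Y$ is uniform on the members of $\F$ that agree with its exposed
coordinates. Write $\Pp(Y_e=1\mid\text{past})=(1+b_e)/2$. Since $\F$ is increasing,
$b_e\ge0$. Omitting the index $e$, we have
\begin{equation}\label{eq:q}
q=\frac{a(1+b)}{1+a},\qquad
\pi:=\Pp(X_e=0\mid\text{past})=\frac{(1+b)(1-a)}{2(1+a)} .
\end{equation}
Thus $a/(1+a)\le q\le2a$ and $1-\pi\le(1+3a)/(2(1+a))$, which give Item~1.

For Item~2, follow the logarithm of the density of $\F$ in the subcube specified by
$X$, and also in the subcube specified by $Y$. Both start at $-K$ and end at~0.
Their expected increments at $e$, given the past, add up to
\[
\Psi(b)=(1-\pi)\ln(1+a)+\pi\ln(1-a)+I(b).
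\]
It therefore suffices to show that $\Psi(b)\ge2I(q)$. This is clear for $a=0$. For
$a=1$ it reads $I(1)+I(b)\ge2I(\frac{1+b}2)$, which holds by convexity. Let $0<a<1$,
and regard $\pi$ and $q$ as the functions of $b$ in \eqref{eq:q}. At $b=a$ we have $q=a$
and $\pi=(1-a)/2$, so $\Psi-2I(q)$ vanishes there. Its derivative there is
\[
I'(a)\Bigl(-\frac{1-a}{1+a}+1-\frac{2a}{1+a}\Bigr)=0,
\]
since $2I'(a)=\ln\frac{1+a}{1-a}$. Its second derivative, for $0\le b<1$, is
\[
\frac1{1-b^2}-\frac2{(1+1/a)^2-(1+b)^2}
\ge\frac1{1-b^2}-\frac2{4-(1+b)^2}=\frac1{(1+b)(3+b)}>0 .
\]
Hence $\Psi\ge2I(q)$.

Item~3 holds because $\Pp$ is $\Pp_0$ conditioned on $Y\in\F$, an event of probability
$\exp(-K)$. Finally, for fixed $x$, the probability $\Pp_0(X=x,Y=y)$ is a product of
factors, each depending on a single coordinate of $y$. If $x_e=1$, the factors for
$y_e=0$ and $y_e=1$ are $\frac12$ and $a_e/(1+a_e)$. If $x_e=0$, then $D_e=0$. This
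proves Item~4.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\F\subseteq\{0,1\}^E$ have density $\exp(-K)$, and let $g$ be a positive
polynomial of degree at most $d$. Then there are $x,y\in\F$ such that
\[
g(x\wedge y)\le8\max\bigl\{g(p):\ p\in[0,1]^E,\ \|p\|^2\le(d+16)K\bigr\}.
\]
\end{theorem}

\begin{proof}
Since $g$ is monotone, we may replace $\F$ by its upward closure, and we may assume
$K>0$. Let $M$ be the maximum above, and run the coupling in a fixed order. By Items~1
and~2 of Proposition~\ref{prop:coupling}, $\Ex\|p\|^2\le4\,\Ex\|q\|^2\le8K$. Hence
$\|p\|^2\le16K$ with probability at least $\frac12$. Given any such $X$, Item~4 and
Lemma~\ref{lem:moment} with $j=\lfloor K\rfloor+1$ show that $g(D)>8M$ has
$\Pp_0$-probability at most $\exp(-2j)$. By Item~3,
\[
\Pp\bigl(\|p\|^2\le16K,\ g(D)>8M\bigr)\le\exp(K-2j)\le\exp(-1)<\tfrac12 .
\]
Thus some outcome has $g(X\wedge Y)\le8M$.
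\end{proof}

For linear $g$, this is a familiar consequence of concentration of measure
\cite{Talagrand}. For general $g$, the point is that the bound does not involve $|E|$
or the number of monomials.

\section{The order of the exponent for every graph}\label{sec:order}

\begin{theorem}\label{thm:order}
Let $H$ be a graph with at least one edge and no isolated vertices. There are
constants $c,C>0$, depending only on $H$, such that for all $n\ge v$ and
$1\le k\le(n)_v$,
\[
c\,\kappa\le\Lambda_H(n,k)\le C\,\kappa,\qquad\text{where}\quad
\kappa=\min\{K\ge1:\ \Phi_H(n,K)\ge k\}.
\]
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_H$. Since $2|w|+\df(w)\ge v$, with equality at $w=0$, we have
$\Phi(n,n^2)=n^v$. Thus $\kappa$ is well defined.
\begin{itemize}
\item \emph{Growth of $\Phi$.} The number $\ln\Phi(n,K)$ is the minimum of
$|w|\ln K+\sum_uz_u\ln n$ subject to
\begin{equation}\label{eq:LP}
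0\le w_e\le\tfrac12,\qquad z_u\ge0,\qquad w(u)+z_u\ge1 .
\end{equation}
It is attained at a vertex of this polyhedron, which depends only on $H$. Let $\gamma$
be the least positive value of $|w|$ at a vertex. Then
\begin{equation}\label{eq:growth}
\Phi(n,\lambda K)\ge\min\{n^v,\ \lambda^\gamma\Phi(n,K)\}\qquad(\lambda\ge1).
\end{equation}

\item \emph{The bound on the density.} Let $K=\Lambda_H(n,k)\ge\ln2$.
Theorem~\ref{thm:poly} and Lemma~\ref{lem:count} give $k\le8\,\Phi(n,2(h+16)K)$. By
\eqref{eq:growth}, $\kappa\le8^{1/\gamma}\cdot2(h+16)K$.

\item \emph{The dual program.} Let $K\ge1$ be an integer, and let $n\ge2v$. Linear
programming duality, applied to \eqref{eq:LP}, gives
\[
\ln\Phi(n,K)=\max_{x\in[0,\ln n]^{V(H)}}\Bigl\{\sum_ux_u
-\frac12\sum_{uu'\in E(H)}(x_u+x_{u'}-\ln K)^+\Bigr\}.
\]
Choose a maximizer with $\sum_ux_u$ minimal, and put $n_u=\exp(x_u)$. Call an edge $uu'$
\emph{soft} if $n_un_{u'}>K$. If $x_u>0$ and $u$ lies on two soft edges, then slightly
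decreasing $x_u$ does not decrease the objective, contrary to our choice. Hence two
soft edges can meet only at a vertex with $n_u=1$.

\item \emph{The construction.} Choose disjoint sets $V_u\subseteq[n]$ of sizes
$\lceil n_u/(2v)\rceil\le n_u$. For $e=uu'$, consider the $m_e=|V_u||V_{u'}|$ pairs between
$V_u$ and $V_{u'}$. If $m_e\le K$, require all of them to be edges. Otherwise, split
them into $K$ blocks of size at least $m_e/(2K)$, and require at least $(m+\sqrt m)/2$
edges in every block of size $m$. By the central limit theorem, a uniformly random
graph meets the requirement on a block with probability at least an absolute
constant $c_0\in(0,\frac12]$. The resulting family has density at least $c_0^{hK}$.

\item \emph{The intersections.} Two members share at least $\sqrt m$ edges in a block of
size $m$. Thus their intersection is complete between $V_u$ and $V_{u'}$ if $uu'$ is
not soft, and it has density at least $\sqrt{K/(2n_un_{u'})}$ there if $uu'$ is soft.
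Map each $u$ to an independent uniform element of $V_u$. The events that different
soft edges are mapped into the intersection are independent, because these edges meet
only at vertices with $|V_u|=1$. The number of embeddings is therefore at least
\[
\prod_u|V_u|\prod_{uu'\text{ soft}}\sqrt{\frac K{2n_un_{u'}}}\ge c_1\Phi(n,K),
\qquad c_1=(2v)^{-v}2^{-h/2}.
\]

\item \emph{The choice of $K$.} Take $K=\lceil c_1^{-1/\gamma}\kappa\rceil$. By
\eqref{eq:growth}, either $c_1\Phi(n,K)\ge k$, and we are done, or $\Phi(n,K)=n^v$. In
the latter case, substituting $w\equiv1/v$ in \eqref{eq:Phi} shows that $K\ge n^2$. Then
the family $\{\Kg_n\}$ suffices, as it also does when $n<2v$. \qedhere
\end{itemize}
\end{proof}

For $H=\Kg_2$ we get $\kappa=\max\{1,k^2/n^2\}$, in agreement with Katona's theorem. If
$H$ has no vertex of degree~1, the dependence on $n$ eventually disappears.

\begin{corollary}\label{cor:rho}
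Let $H$ have minimum degree at least~2, and let $\rho(H)$ be the least value of $|w|$
over fractional edge covers $w\in[0,\frac12]^{E(H)}$. If $1\le k\le(n)_v$ and
$n\ge k^{1/\rho(H)}$, then $\Lambda_H(n,k)=\Theta_H(k^{1/\rho(H)})$.
\end{corollary}

\begin{proof}
Any $w\in[0,\frac12]^{E(H)}$ can be raised to such a cover by adding a total weight of at
most $\df(w)$. Hence $\Phi_H(n,K)=K^{\rho(H)}$ for $1\le K\le n$.
\end{proof}

\begin{example}
Let $H$ consist of $t\ge3$ internally disjoint paths of length~3 with the same ends.
The inner vertices force all weights to be $\frac12$, so $\rho(H)=3t/2$ and the exponent
has order $k^{2/(3t)}$ for large $n$. On the other hand, $H$ has a perfect matching with
$t+1$ edges. By Proposition~\ref{prop:finner}, a graph with $k$ embeddings of $H$ has
at least $\frac12k^{1/(t+1)}$ edges. Fixing a common subgraph thus gives the wrong power
of $k$.
\end{example}

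\section{The asymptotics of the exponent}\label{sec:sharp}

\begin{definition}
A graph is \emph{admissible} if it is connected, nonbipartite, and has a fractional
perfect matching with all weights in $(0,\frac12)$.
\end{definition}

\begin{remark}\label{rem:walk}
In a connected nonbipartite graph, every vertex $u$ lies on a closed walk of odd
length. Alternately adding and subtracting $\gamma/2$ along this walk changes $w(u)$ by
$\gamma$ and leaves all other vertex sums unchanged. Consequently, $H$ is admissible if
it has a spanning connected nonbipartite subgraph that is regular of degree
$\Delta\ge3$: put weight $1/\Delta$ on the subgraph, put a tiny weight elsewhere, and
correct the vertex sums within the subgraph. This covers $\Kg_t$ for $t\ge4$. It also
covers almost all graphs, since they contain the square of a Hamilton cycle \cite{KO}.
\end{remark}

Define
\[
\psi_H(n,k)=\min\Bigl\{\sum_{e\in E}I(q_e):\ q\in[0,1]^E,\ \inj(H,q)\ge k\Bigr\}.
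\]

\begin{theorem}\label{thm:sharp}
Let $H$ be a triangle or an admissible graph. As $k\to\infty$, uniformly over all $n$
with $(n)_v\ge k$,
\[
\Lambda_H(n,k)=(1+o(1))\,\psi_H(n,k).
\]
If, in addition, $H$ is $\Delta$-regular, then
\begin{equation}\label{eq:regular}
\Lambda_H(n,k)=(1+o(1))\,\frac{k^{2/v}}2\,\min_{s_0\le s\le1}\frac{I(s)}{s^\Delta},
\qquad s_0=\Bigl(\frac k{n^v}\Bigr)^{1/h}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:triangle}
Let $t\to\infty$ with $t\le\binom n3$. The largest family of graphs on $n$ vertices in
which any two members share at least $t$ triangles has density
\[
\exp\Bigl(-(1+o(1))\,\frac{n^2}2\,I\Bigl(\frac{(6t)^{1/3}}n\Bigr)\Bigr).
\]
For $t=o(n^3)$, this is $\exp\bigl(-(\frac14+o(1))(6t)^{2/3}\bigr)$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:regular} with $k=6t$. The function
$I(s)/s^2=\frac12+\frac1{12}s^2+\cdots$ is increasing.
\end{proof}

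By Lemma~\ref{lem:count}, a graph with $t$ triangles has at least $\frac12(6t)^{2/3}$
edges. Fixing a common subgraph therefore gives at best the constant
$\frac12\ln2=0.346\ldots$ in place of $\frac14$.

The main step towards Theorem~\ref{thm:sharp} is the following sharp version of
Theorem~\ref{thm:poly}. From now on, $f(\cdot)=\inj(H,\cdot)$.

\begin{proposition}\label{prop:main}
Let $H$ be a triangle or an admissible graph, let $\eta\in(0,1]$, and let $K$ be
sufficiently large in terms of $H$ and $\eta$. For every $n$ and every increasing
family $\F$ of density $\exp(-K)$, there are $G,G'\in\F$ and $q\in[0,1]^E$ such that
\[
\sum_eI(q_e)\le(1+\eta)K,\qquad f(G\cap G')\le f(q)+\eta K^{v/2}.
\]
\end{proposition}

Both cases use the coupling of Section~\ref{sec:coupling}. Let $\Ev$ be the event that
$\sum_eI(q_e)\le(1+\eta)K$. By Proposition~\ref{prop:coupling} and Markov's inequality,
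$\Pp(\Ev)\ge\eta/2$. On $\Ev$,
\begin{equation}\label{eq:norms}
\|q\|^2\le4K,\qquad\|a\|^2\le16K,\qquad\|p\|^2\le16K .
\end{equation}
Call $e$ \emph{$\delta$-heavy} if $a_e\ge\delta$, and \emph{$\delta$-light} otherwise. This
is determined by $X$, and it is known before $e$ is exposed. Light edges have
$p_e\le2\delta$, and on $\Ev$ there are at most $16K/\delta^2$ heavy edges.

A statement holds \emph{typically} if the probability that $\Ev$ occurs and the
statement fails tends to zero as $K\to\infty$, uniformly in $n$ and $\F$. By Item~3 of
Proposition~\ref{prop:coupling}, it is enough that the statement fail with
$\Pp_0$-probability at most $\exp(-2K)$, given any $X$ with $\|p\|^2\le16K$.

\subsection{Admissible graphs}

We first show that most embeddings of an admissible graph lie on few vertices.

\begin{lemma}\label{lem:core}
For every admissible $H$ and $\varepsilon>0$, there is $R$ with the following property.
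If $p\in[0,1]^E$ has at most $L$ nonzero entries, then $f(p)\le f(p[U])+\varepsilon L^{v/2}$
for some set $U$ of at most $R\sqrt L$ vertices.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the support of $p$, and let $U$ be the set of its vertices of degree
greater than $\theta\sqrt{2L}$. Then $|U|\le\sqrt{2L}/\theta$. Fix an edge $uu'$ of $H$.
By Remark~\ref{rem:walk}, for a small $\gamma=\gamma(H)>0$ there are weights
$w_e\ge\gamma$ with $w(u)=1+\gamma$ and all other vertex sums equal to~1. Let $Z$ be
uniform on the embeddings of $H$ into $\Gamma$ that map $u$ outside $U$, if there are
any. Applying \eqref{eq:shearer} with $u$ first,
\begin{align*}
\Ent(Z)&\le\sum_ew_e\Ent(Z_e)-\gamma\Ent(Z_u,Z_{u'})+\gamma\Ent(Z_{u'}\mid Z_u)\\
&\le\frac{v-\gamma}2\ln(2L)+\gamma\ln\bigl(\theta\sqrt{2L}\bigr),
\end{align*}
where the second line uses $w_{uu'}\ge\gamma$, $|w|=(v+\gamma)/2$, and
$\Ent(Z_e)\le\ln(2L)$. Summing over $u$, at most $v\theta^\gamma(2L)^{v/2}$ embeddings
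leave $U$. Take $\theta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for admissible $H$]
Expose the edges in a fixed order. Choose $\beta>0$ as in Item~2 of
Lemma~\ref{lem:count}. We choose constants $\delta,R,\varepsilon,\delta'$, in this order.
\begin{itemize}
\item \emph{Most embeddings use few edges.} Fix $X$ with $\|p\|^2\le16K$. Let $\mathcal A$
be the set of $\delta$-heavy edges, and let $j=\lceil K\rceil$. For $|S|\le hj\le2hK$, let
$g_S$ count the embeddings of $H$ into $D$ that use an edge outside $\mathcal A\cup S$.
Lemma~\ref{lem:count}, applied to $p\vee1_S$, bounds the $\Pp_0$-expectation of $g_S$,
given $X$ and $S\subseteq D$, by
\[
M=h(2\delta)^\beta\bigl((32+4h)K\bigr)^{v/2}.
\]
Count the sequences of $j$ embeddings into $D$ in which each embedding uses an edge
lying neither in $\mathcal A$ nor in an earlier embedding. Their expected number is at
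most $M^j$. If $g_S>8M$ for every $S$ as above, there are more than $(8M)^j$ of them,
which has probability at most $8^{-j}\le\exp(-2K)$. Hence, typically, $g_S\le8M$ for
some such $S$. Choose $\delta$ so that $8M\le\frac\eta3K^{v/2}$.

\item \emph{Most embeddings use few vertices.} On $\Ev$, the graph
$D\cap(\mathcal A\cup S)$ has at most $(16/\delta^2+2h)K$ edges. By Lemma~\ref{lem:core},
there is $R=R(H,\eta)$ such that, typically, some set $U$ satisfies
\begin{equation}\label{eq:U}
|U|\le R\sqrt K,\qquad f(D)\le f(D[U])+\tfrac{2\eta}3K^{v/2}.
\end{equation}
Put $\varepsilon=\eta/(9hR^{v-2})$.

\item \emph{Light edges on small sets.} We claim that, for a sufficiently small
$\delta'$, typically no set of at most $R\sqrt K$ vertices spans $\varepsilon K$ edges of
$D$ that are $\delta'$-light. If some set does, repeatedly deleting vertices of degree
at most~1 leaves a graph $J$ of light edges with minimum degree at least~2, with
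$s\le R\sqrt K$ vertices and at least $\varepsilon K-R\sqrt K$ edges. For a given $J$,
mark two edges at every vertex, and give weight $\frac12$ to the marked edges and~0 to
the others. This is a fractional edge cover, and at least $\varepsilon K/2$ edges are
unmarked when $K$ is large. By Proposition~\ref{prop:finner}, given $X$ with
$\|p\|^2\le16K$, the $\Pp_0$-expected number of light embeddings of $J$ is at most
$(32K)^s(2\delta')^{\varepsilon K/2}$. There are at most $2^{R^2K}$ choices of $J$ up to
isomorphism. The total is at most $\exp(-2K)$ if $\delta'$ is small and $K$ is large.

\item \emph{Heavy edges on small sets.} Consider the first
$\ell=\lceil16K/\delta'^2\rceil$ edges that are $\delta'$-heavy, or all of them if there are
fewer. On $\Ev$, these are all the $\delta'$-heavy edges. Label their endpoints by
elements of $[2\ell]$ in order of first appearance. For fixed label sets $A,B$, let
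$c_e\in\{0,1,2\}$ count the orientations of $e$ that go from $A$ to $B$. This number is
known before $e$ is exposed. Thus, under $\Pp$, the sum $\sum c_e(D_e-q_e)$ over these
edges is a martingale with at most $\ell$ steps. By Azuma's inequality, it exceeds
$\varepsilon K$ with probability at most $\exp(-\varepsilon^2K^2/(8\ell))$. There are only
$\exp(O(\sqrt K\ln K))$ pairs $A,B$ of size at most $R\sqrt K$. Typically, therefore,
none of these sums exceeds $\varepsilon K$.
\end{itemize}
Since $\Pp(\Ev)\ge\eta/2$, some outcome in $\Ev$ has all these properties. For this
outcome, $\sum_{(i,j)\in A\times B}(D_{ij}-q_{ij})\le3\varepsilon K$ for all $A,B\subseteq U$.
Lemma~\ref{lem:cut} gives $f(D[U])\le f(q)+\frac\eta3K^{v/2}$. Together with
\eqref{eq:U}, this proves the assertion with $G=X$ and $G'=Y$.
\end{proof}

\subsection{The triangle}

Triangles need not concentrate on a small vertex set, so a different argument is
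required. Here $f(p)=\tr p^3$. The Frobenius and operator norms are denoted by
$\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

\begin{proof}[Proof of Proposition~\ref{prop:main} for $H=\Kg_3$]
We choose a small $\delta$ in terms of $\eta$, and then a small $\tau$ in terms of $\eta$
and $\delta$. Heavy and light refer to $\delta$. The letters $C$ and $C_\delta$ denote
constants that are absolute and that depend only on $\delta$, respectively.

A vertex becomes a \emph{hub} once the sum of $a_e^2$ over its exposed edges reaches
$\tau K$. In the first phase, expose the lexicographically first unexposed edge that
contains no hub, as long as there is one. Let $B$ be the set of hubs at the end of
this phase. In the second phase, expose the remaining edges, all of which meet $B$.
For $K\ge1/\tau$, the first-phase edges at any vertex satisfy
\begin{equation}\label{eq:rows}
\textstyle\sum q_e^2\le4\sum a_e^2\le8\tau K .
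\end{equation}
On $\Ev$, we have $|B|\le32/\tau$. Define
\[
W_e=\begin{cases}D_e&\text{if $e$ is heavy,}\\ p_e&\text{if $e$ is light.}\end{cases}
\]
We compare $f(W)$ with $f(q)$, and then $f(D)$ with $f(W)$.

\medskip\noindent\emph{Step 1: for every $\delta\le\frac14$, if $\tau$ is small and $K$ is
large, then}
\begin{equation}\label{eq:step1}
\Pp\bigl(\Ev,\ f(W)\le f(q)+\eta K^{3/2}\bigr)\ge\eta/4 .
\end{equation}
\begin{itemize}
\item As long as the running sum of the $q_e^2$, including the current edge, is at most
$4K$, put $Q_e=\Ex[W_e\mid\text{past}]$ and $N_e=W_e-Q_e$. Afterwards, put $Q_e=N_e=0$.
On $\Ev$ we have $W=Q+N$. The $N_e$ are martingale differences with $|N_e|\le1$. By
Item~1 of Proposition~\ref{prop:coupling},
\[
0\le Q_e\le q_e,\qquad\sigma_e^2:=\Ex[N_e^2\mid\text{past}]\le4q_e^2/\delta,
\qquad\sum_e\sigma_e^2\le16K/\delta .
\]
Subscripts 1 and 2 will denote the restrictions of a matrix to the two phases.

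\item Let $N'$ be the part of $N_1$ exposed before the first-phase edge $e=ij$, and let
$r_i$ be the squared norm of its $i$th row. Since $N'_{ij}=N'_{ii}=N'_{jj}=0$, adding the
entry $N_e$ changes $\tr N'^4$ by
\[
8N_e(N'^3)_{ij}+4N_e^2(r_i+r_j)+2N_e^4 .
\]
The first term has conditional mean zero. The row norms only increase, so
\eqref{eq:rows} gives
$\sum_e\sigma_e^2(r_i+r_j)\le(32\tau K/\delta)\|N_1\|_F^2$. Also,
$\Ex\|N_1\|_F^2\le32K/\delta$. Consequently,
\begin{equation}\label{eq:N1}
\Ex\|N_1\|_{\rm op}^4\le\Ex\tr N_1^4\le C_\delta\,\tau K^2 .
\end{equation}

\item The matrix $Q_1$ is known at the start of the second phase, and each of its columns
has squared norm at most $8\tau K$. By the orthogonality of martingale differences,
\begin{equation}\label{eq:N2}
\Ex\|Q_1N_2\|_F^2\le16\tau K\;\Ex\sum_e\sigma_e^2\le C_\delta\,\tau K^2 .
\end{equation}

\item Suppose that $\Ev$ holds, and put $W'=Q_1+W_2=W-N_1$. By \eqref{eq:norms}, the
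matrices $W$, $W'$ and $Q$ have Frobenius norms at most $C_\delta\sqrt K$. We have
\begin{align*}
\tr W^3-\tr W'^3&=\tr N_1(W^2+WW'+W'^2)\le C_\delta K\|N_1\|_{\rm op},\\
\tr Q_1^2W_2-\tr Q_1^2Q_2&\le\|Q_1\|_F\,\|Q_1N_2\|_F,\\
\tr Q_1W_2^2-\tr Q_1Q_2^2&\le(\|W_2\|_F+\|Q_2\|_F)\,\|Q_1N_2\|_F,\\
\tr W_2^3&\le3\sum_{i,j\in B}(W_2^2)_{ij}\le3|B|\,\|W_2\|_F^2 ,
\end{align*}
where the last line holds because a triangle of second-phase edges has two vertices
in $B$. Expanding $\tr W'^3$ and using $0\le Q\le q$ entrywise,
\[
f(W)-f(q)\le C_\delta\bigl(K\|N_1\|_{\rm op}+\sqrt K\,\|Q_1N_2\|_F+K/\tau\bigr).
\]
By \eqref{eq:N1} and \eqref{eq:N2}, the right-hand side has mean at most
$C_\delta(\tau^{1/4}K^{3/2}+K/\tau)$. Markov's inequality gives \eqref{eq:step1}.
\end{itemize}

\noindent\emph{Step 2: comparison of $f(D)$ with $f(W)$.} Let $\mathcal Z$ consist of $X$
and the values $D_e$ at the heavy edges. Let $\mathcal G$ be the event that
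$\|p\|^2\le16K$ and that there exists $q'\in[0,1]^E$ with $\sum_eI(q'_e)\le(1+\eta)K$ and
$f(W)\le f(q')+\eta K^{3/2}$. This event is determined by $\mathcal Z$, and
$\Pp(\mathcal G)\ge\eta/4$ by \eqref{eq:step1}.
\begin{itemize}
\item Given $\mathcal Z$, reveal the values $D_e$ at the light edges in lexicographic
order. Let $p'_e$ be the conditional probability under $\Pp$ that $D_e=1$, given
$\mathcal Z$ and the values revealed earlier. Under $\Pp_0$, this probability is $p_e$.
Let $\kl$ denote the relative entropy of Bernoulli laws. By the chain rule and Item~3
of Proposition~\ref{prop:coupling}, $\Ex\sum_{e\text{ light}}\kl(p'_e\|p_e)\le K$.

\item Put $\tilde p_e=(1+\eta)p_e$ and $s_e=(p'_e-\tilde p_e)^+$ at light edges, and
$\tilde p_e=s_e=0$ at heavy edges. If $s_e>0$, then
\[
\kl(p'_e\|p_e)\ge\int_{p_e}^{p'_e}\ln(x/p_e)\,dx\ge s_e\ln(1+\eta).
\]
If $s_e>2\sqrt\delta$, then $p_e\le2\delta$ shows that the integral is also at least
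$\frac12p'_e\ln\frac1{2\sqrt\delta}\ge\frac12s_e^2\ln\frac1{2\sqrt\delta}$. Treating the
cases $s_e\le2\sqrt\delta$ and $s_e>2\sqrt\delta$ separately, we obtain
\begin{equation}\label{eq:s}
\Ex\sum_es_e\le\frac K{\ln(1+\eta)},\qquad\Ex\|s\|^2\le\omega K,
\end{equation}
where $\omega=\omega(\eta,\delta)\to0$ as $\delta\to0$.

\item Let $\Gamma_e=\tilde p_e+(1-\tilde p_e)D_e\in[0,1]$, and let $c_{ij}=(\Gamma^2)_{ij}$.
Given $X$, the four-cycle count $\inj(C_4,\Gamma)$ is a positive polynomial of degree at
most~4 in $D$. Substituting $p\vee1_S$ for $D$ makes $\Gamma$ at most $3p+1_S$. By
Lemma~\ref{lem:moment} with $j=\lceil K\rceil$, Lemma~\ref{lem:count}, and a change of
measure, the probability that $\|p\|^2\le16K$ and $\inj(C_4,\Gamma)>CK^2$ is at most
$\exp(-K)$. Moreover,
\[
\inj(C_4,\Gamma)=\sum_{i\ne j}\Bigl(c_{ij}^2-\sum_l\Gamma_{il}^2\Gamma_{lj}^2\Bigr)
\ge\sum_{e:\,c_e\ge2}c_e^2 ,
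\]
since each summand is nonnegative and at least $c_{ij}^2-c_{ij}$. On $\mathcal G$, outside
an event of probability $\exp(-K)$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:sc}
\sum_es_ec_e\le2\sum_es_e+CK\|s\| .
\end{equation}

\item Let $T_i$ be the value of $f$ at the vector that equals $D$ on the heavy edges and
on the first $i$ light edges, and equals $\tilde p$ elsewhere. Then
$T_0\le(1+\eta)^3f(W)$, and the last value is $f(D)$. If $e$ is the $i$th light edge,
$T_i-T_{i-1}=(D_e-\tilde p_e)\partial_e$, where the partial derivative $\partial_e$ is known
before $D_e$ is revealed and satisfies $0\le\partial_e\le6c_e$. Let $A_i$ be the sum of
$s_e\partial_e$ over the first $i$ light edges, with final value $A$. Then $T_i-A_i$ is a
supermartingale. Put $\alpha=\eta K^{3/2}$. By \eqref{eq:s}, \eqref{eq:sc}, and Markov's
inequality,
\[
\Pp(\mathcal G,\ A>\alpha)\le C\sqrt\omega/\eta+o(1)<\eta^2/8
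\]
for large $K$, provided that $\delta$ is small in terms of $\eta$.

\item Stop $T_i+\alpha-A_i$ just before $A_i$ would exceed $\alpha$. This is a nonnegative
supermartingale. Given $\mathcal Z$, its final value is at most $(1+\eta)(T_0+\alpha)$ with
probability at least $\eta/(1+\eta)\ge\eta/2$. If $A\le\alpha$, that final value is at
least $f(D)$. Hence
\[
\Pp\bigl(\mathcal G,\ f(D)\le(1+\eta)(T_0+\alpha)\bigr)
\ge\frac\eta2\cdot\frac\eta4-\Pp(\mathcal G,\ A>\alpha)>0 .
\]
\end{itemize}
For such an outcome, $f(D)\le f(q')+C\eta K^{3/2}$, because $f(q')\le(8K)^{3/2}$. Replacing
$\eta$ by a suitable constant multiple of it completes the proof.
\end{proof}

\subsection{Constructions and the proof of Theorem~\ref{thm:sharp}}

\begin{lemma}\label{lem:build}
Let $q\in[0,1]^E$ be supported on the pairs within a set $U$ of $m\ge1$ vertices. There is
a family of density at least $\exp(-\sum_eI(q_e)-1)$ in which any two members satisfy
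$f(G\cap G')\ge f(q)-4hm^{v-1/2}$.
\end{lemma}

\begin{proof}
Let $\F$ consist of the graphs $G$ such that
\[
\sum_{(i,j)\in A\times B,\ i\ne j}\Bigl(G_{ij}-\frac{1+q_{ij}}2\Bigr)\ge-2m^{3/2}
\qquad\text{for all }A,B\subseteq U .
\]
Since $(G\cap G')_e\ge G_e+G'_e-1$, the bound on $f(G\cap G')$ follows from
Lemma~\ref{lem:cut} with $\sigma=4m^{3/2}$. Let $\pi$ be the product measure with edge
probabilities $(1+q_e)/2$, and let $\mu$ be the uniform measure. By Hoeffding's
inequality, $\pi(\F)\ge1-4^m\exp(-4m)\ge1-\exp(-2m)$. The relative entropy of $\pi$ with
respect to $\mu$ is $\sum_eI(q_e)\le m^2/2$. By the data processing inequality, it is at
least $\pi(\F)\ln(1/\mu(\F))-\ln2$. Hence $\ln(1/\mu(\F))\le\sum_eI(q_e)+1$.
\end{proof}

The next lemma absorbs small errors in the number of embeddings.

\begin{lemma}\label{lem:boost}
For every $\eta\in(0,1)$ there is $\varepsilon\in(0,\eta)$ such that, if $k$ is large,
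$(n)_v\ge k$, and $f(q)\ge(1-\varepsilon)k$, then one of the following holds:
\begin{enumerate}
\item $\binom n2\ln2\le\sum_eI(q_e)+\eta k^{2/v}$.
\item Setting $q_e=1$ within some set of at most $\sqrt\eta\,k^{1/v}$ vertices gives $q'$
with $f(q')\ge(1+\varepsilon)k$ and $\sum_eI(q'_e)\le\sum_eI(q_e)+\eta k^{2/v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\frac12)$ with $5(\ln2-I(1-\gamma))\le\eta$, and put
$\varepsilon=\gamma\eta^{v/2}/4$. We may assume that $f(q)<(1+\varepsilon)k$.

If $f(q)>(1-\gamma)(n)_v$, then $(n)_v\le4k$, so $n\le3k^{1/v}$. Also, the average entry of
$q$ exceeds $1-\gamma$. Item~1 follows from the convexity of $I$.

Otherwise, use a uniformly random set of $m=\lfloor\sqrt\eta\,k^{1/v}\rfloor$ vertices. The
expected increase in $f$ is at least
$\frac{(m)_v}{(n)_v}\bigl((n)_v-f(q)\bigr)\ge\gamma(m)_v\ge2\varepsilon k$, which gives Item~2.
\end{proof}

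\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\Lambda=\Lambda_H(n,k)$ and $\psi=\psi_H(n,k)$. Both are $\Theta_H(k^{2/v})$. The lower
bounds follow from Theorem~\ref{thm:order} and Lemma~\ref{lem:count}, and the upper
bounds follow by fixing a clique on $\min\{n,\lceil k^{1/v}\rceil+v\}$ vertices. Fix
$\eta$, and take $\varepsilon$ from Lemma~\ref{lem:boost}.
\begin{itemize}
\item \emph{The lower bound on $\Lambda$.} Apply Proposition~\ref{prop:main}, with a
sufficiently small parameter, to a largest family. It gives $q$ with
$\sum_eI(q_e)\le(1+\eta)\Lambda$ and $f(q)\ge(1-\varepsilon)k$. In both cases of
Lemma~\ref{lem:boost}, $\psi\le(1+\eta)\Lambda+\eta k^{2/v}$. Thus $\psi\le(1+o(1))\Lambda$.

\item \emph{From weighted graphs to families.} Suppose that $f(q)\ge(1-\varepsilon)k$ and
that $q$ is supported on $O_{H,\eta}(k^{1/v})$ vertices. Then, for large $k$,
\begin{equation}\label{eq:upper}
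\Lambda\le\sum_eI(q_e)+\eta k^{2/v}+1 .
\end{equation}
In the first case of Lemma~\ref{lem:boost}, use the family $\{\Kg_n\}$. In the second,
apply Lemma~\ref{lem:build} to $q'$. Its loss of $O_{H,\eta}(k^{1-1/(2v)})$ embeddings is less
than $\varepsilon k$.

\item \emph{Admissible graphs.} Let $q$ attain $\psi$, so that $\|q\|^2=O_H(k^{2/v})$. By
Lemma~\ref{lem:count}, deleting the entries below a small constant loses at most
$\varepsilon k/2$ from $f(q)$, and it leaves $O_{H,\eta}(k^{2/v})$ entries. By
Lemma~\ref{lem:core}, restricting to $O_{H,\eta}(k^{1/v})$ suitable vertices loses at most
another $\varepsilon k/2$. Now \eqref{eq:upper} gives $\Lambda\le(1+o(1))\psi$.

\item \emph{Regular graphs: the lower bound on $\psi$.} Let $\psi^*$ be the right-hand side
of \eqref{eq:regular} without the factor $1+o(1)$. If $f(q)\ge k$, then
Proposition~\ref{prop:finner} with $w\equiv1/\Delta$ shows that the average of
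$q_{ij}^\Delta$ over $[n]^2$ is at least $x_0=k^{2/v}/n^2=s_0^\Delta$. Let
$J(x)=I(x^{1/\Delta})$. Then
\[
J'(s^\Delta)=\frac1\Delta\sum_{i\ge0}\frac{s^{2i+2-\Delta}}{2i+1}
\]
is convex in $\ln s$, so $J$ is first concave and then convex. The concave part is empty
when $\Delta=2$. The function $xJ'-J$ tends to~0 at~0 and to $\infty$ at~1, and its
derivative is $xJ''$. Hence there is $x^*\in[0,1)$ such that $J(x)/x$ decreases up to
$x^*$ and increases afterwards, and $J$ is convex on $[x^*,1]$. Replacing $J$ on $[0,x^*]$
by its chord gives a convex increasing function $\hat J\le J$ with
$\hat J(x_0)=x_0\min_{x\ge x_0}J(x)/x$. By Jensen's inequality,
$\sum_eI(q_e)\ge\frac12n^2\hat J(x_0)=\psi^*$. Thus $\psi\ge\psi^*$.

\item \emph{Regular graphs: the upper bound on $\Lambda$.} If $\Delta\ge3$, let $s$ attain
the minimum in \eqref{eq:regular}. It is bounded away from zero, because
$s^{2-\Delta}/2\le I(s)/s^\Delta\le\ln2$. For the triangle, take $s=\max\{s_0,\eta\}$, which
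attains the minimum up to a factor $1+O(\eta^2)$. Let $q$ equal $s$ within a set of
$m=\lfloor(k/s^h)^{1/v}\rfloor\le n$ vertices, and zero elsewhere. Then $f(q)=(1-o(1))k$ and
$\sum_eI(q_e)\le\frac12k^{2/v}I(s)/s^\Delta$. By \eqref{eq:upper},
$\Lambda\le(1+o(1))\psi^*$.
\end{itemize}
For regular $H$, including the triangle, we have shown that
$\psi^*\le\psi\le(1+o(1))\Lambda\le(1+o(1))\psi^*$. This completes the proof.
\end{proof}

For graphs other than the triangle and the admissible ones, the results here give only
the order of $\Lambda_H(n,k)$. The simplest open cases are the following.

\begin{question}
Does \eqref{eq:regular} hold for cycles of length at least~4, and for connected regular
bipartite graphs of degree at least~3?
\end{question}

\begin{thebibliography}{99}

\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some
intersection theorems for ordered sets and graphs,'' {\em J. Combin. Theory Ser. A},
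vol.~43, pp.~23--37, 1986.

\bibitem{EFF} D. Ellis, Y. Filmus, and E. Friedgut, ``Triangle-intersecting families of
graphs,'' {\em J. Eur. Math. Soc.}, vol.~14, pp.~841--885, 2012.

\bibitem{BZ} A. Berger and Y. Zhao, ``$K_4$-intersecting families of graphs,''
{\em J. Combin. Theory Ser. B}, vol.~163, pp.~112--132, 2023.

\bibitem{FH} Y. Fang and H. Huang, ``Extremal $K_t$-intersecting graph families for large
$t$,'' arXiv:2611.27793, 2026.

\bibitem{BL} J. Balogh and W. Linz, ``Short proofs of three results about intersecting
systems,'' arXiv:2104.00778, 2021.

\bibitem{Sason} I. Sason, ``On H-intersecting graph families and counting of
homomorphisms,'' {\em AIMS Mathematics}, vol.~10, pp.~6355--6378, 2025.

\bibitem{Gillott} B. Gillott, ``A generalisation of the concentration-of-measure phenomenon
with applications to intersection problems,'' arXiv:2606.30351, 2026.

\bibitem{HW} J. Han and B. Wang, ``On $P_4$-intersecting families of graphs,''
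arXiv:2609.13145, 2026.

\bibitem{Katona} G. O. H. Katona, ``Intersection theorems for systems of finite sets,''
{\em Acta Math. Acad. Sci. Hungar.}, vol.~15, pp.~329--337, 1964.

\bibitem{Alon} N. Alon, ``On the number of subgraphs of prescribed type of graphs with a
given number of edges,'' {\em Israel J. Math.}, vol.~38, pp.~116--130, 1981.

\bibitem{FK} E. Friedgut and J. Kahn, ``On the number of copies of one hypergraph in
another,'' {\em Israel J. Math.}, vol.~105, pp.~251--256, 1998.

\bibitem{Marton} K. Marton, ``A measure concentration inequality for contracting Markov
chains,'' {\em Geom. Funct. Anal.}, vol.~6, pp.~556--571, 1996.

\bibitem{EMM} O. Etesami, S. Mahloujifar, and M. Mahmoody, ``Computational concentration of
measure: optimal bounds, reductions, and more,'' {\em Proc. ACM--SIAM Symposium on
Discrete Algorithms}, 2020.

\bibitem{JOR} S. Janson, K. Oleszkiewicz, and A. Ruci\'nski, ``Upper tails for subgraph
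counts in random graphs,'' {\em Israel J. Math.}, vol.~142, pp.~61--92, 2004.

\bibitem{HMS} M. Harel, F. Mousset, and W. Samotij, ``Upper tails via high moments and
entropic stability,'' {\em Duke Math. J.}, vol.~171, pp.~2089--2192, 2022.

\bibitem{LZ} E. Lubetzky and Y. Zhao, ``On replica symmetry of large deviations in random
graphs,'' {\em Random Structures Algorithms}, vol.~47, pp.~109--146, 2015.

\bibitem{CV} S. Chatterjee and S. R. S. Varadhan, ``The large deviation principle for the
Erd\H{o}s--R\'enyi random graph,'' {\em European J. Combin.}, vol.~32, pp.~1000--1017, 2011.

\bibitem{CD} S. Chatterjee and A. Dembo, ``Nonlinear large deviations,'' {\em Adv. Math.},
vol.~299, pp.~396--450, 2016.

\bibitem{Finner} H. Finner, ``A generalization of H\"older's inequality and some probability
inequalities,'' {\em Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.

\bibitem{Friedgut} E. Friedgut, ``Hypergraphs, entropy, and inequalities,''
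{\em Amer. Math. Monthly}, vol.~111, pp.~749--760, 2004.

\bibitem{Lovasz} L. Lov\'asz, {\em Large Networks and Graph Limits}, American Mathematical
Society, 2012.

\bibitem{Talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities
in product spaces,'' {\em Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.

\bibitem{KO} D. K\"uhn and D. Osthus, ``On P\'osa's conjecture for random graphs,''
{\em SIAM J. Discrete Math.}, vol.~26, pp.~1440--1457, 2012.

\end{thebibliography}
\end{document}
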